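\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{On Squareness and Uniqueness in Completely Mixed\\ Non-zerosum Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite stochastic game is completely mixed if it has a stationary equilibrium and every stationary equilibrium uses every action in every state. Completely mixed bimatrix games are square and have a unique equilibrium. We determine what becomes of both facts in stochastic games that are discounted, or undiscounted and irreducible. A format specifies, for each state, the numbers of actions and the players who may affect the transition. For any number of players we characterize the formats that carry a completely mixed game. For two players we also list all formats in which complete mixing forces uniqueness. These include switching control. When joint control is allowed, every nonempty compact real algebraic set is affinely isomorphic to the equilibrium set of a completely mixed two-person game. For two-person undiscounted games that need not be irreducible, we prove uniqueness under a single controller, with no nonsingularity assumption, and under switching control when there are no transient states. An example shows that the last restriction cannot be dropped.
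\end{abstract}

\section{Introduction}

Completely mixed games go back to Kaplansky \cite{kap}, who proved that a completely mixed matrix game is square and has a unique pair of optimal strategies. Raghavan \cite{rag} and Heuer \cite{heuer} obtained the same conclusions for bimatrix games. Chin, Parthasarathy and Raghavan \cite{cpr} studied $N$-person games. They found the inequalities on the numbers of actions that replace squareness, and showed that uniqueness holds for $2\times2\times2$ games but not for all three-person games. Kreps \cite{kreps} determined exactly when a completely mixed profile is the unique equilibrium of some $N$-person game. Bubelis \cite{bub} constructed a completely mixed six-person game with a curve of equilibria. Datta \cite{datta} showed that every real algebraic variety is isomorphic to the set of completely mixed equilibria of a three-person game, where the game is allowed to have other equilibria as well.

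Stochastic games are due to Shapley \cite{shapley}. Stationary equilibria exist in discounted games by Fink \cite{fink} and Takahashi \cite{tak}, and in irreducible undiscounted games by Rogers \cite{rogers} and Sobel \cite{sobel}. Filar \cite{filar85} carried Kaplansky's theory over to undiscounted zero-sum games in which one player controls the transitions. Das, Parthasarathy and Ravindran \cite{dpr} treated the non-zerosum case. They showed that a completely mixed undiscounted game controlled by player 2 has a unique equilibrium if all payoff matrices of player 1 are nonsingular. For games in which both players affect the transitions they gave equalizer rules. Such games need not be square: Zinkevich, Greenwald and Littman \cite{zgl} found a discounted game of perfect information whose only stationary equilibrium is completely mixed. This leaves two basic questions. Which shapes can a completely mixed stochastic game have, and when must its equilibrium be unique?

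In this paper we answer the first question for any number of players and the second for two players, for games that are discounted, or undiscounted and irreducible. The answers depend on the numbers of actions and on who may affect the transition in each state. They do not depend on the discount factor. Theorem \ref{thm:format} shows that a completely mixed game exists if and only if a certain transportation problem is feasible. For two players the conditions are that the numbers of actions differ by at most one in each state, that their totals over all states agree, and that a player with an extra action in a state may affect the transition there. Theorem \ref{thm:unique} shows that in such a two-person format uniqueness is forced in exactly two cases. Either no state is jointly controlled, except possibly for one of size $2\times2$, or there are two states and each jointly controlled one has size $2\times3$ or $3\times2$. Theorem \ref{thm:universal} describes, up to polynomial isomorphism, all equilibrium sets of completely mixed games. All of them already occur with two players and $2\times2$ states.

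We then turn to two-person undiscounted games that need not be irreducible. Theorem \ref{thm:undisc} removes the nonsingularity assumption from the uniqueness theorem of \cite{dpr}, and extends it to switching control games without transient states. Example \ref{ex:open} is a completely mixed game of perfect information, with transient states, that has a continuum of equilibria. We close with some open problems.

\section{Definitions and preliminaries}

\begin{definition}[Format and game]
A \emph{format} consists of players $1,\dots,N$, a set $S$ of $K$ states, integers $m_k(s)\ge1$, and sets $C(s)\subseteq\{1,\dots,N\}$. We put $d_k(s)=m_k(s)-1$. In a game of this format, player $k$ chooses an action $a_k\in\{1,\dots,m_k(s)\}$ in state $s$ and receives $r^k(s,a)$. The next state has law $q(\cdot|s,a)$, which may depend only on $s$ and $(a_k)_{k\in C(s)}$. The game has \emph{switching control} \cite{filar81} if $|C(s)|\le1$ for all $s$, and a \emph{single controller} if $C(s)\subseteq\{k\}$ for one fixed $k$.
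\end{definition}

\begin{definition}[Stationary strategies and payoffs]
A stationary strategy $x_k$ assigns a mixed action $x_k(s)$ to each state. The set of these is $\PP_k$, and $\PP=\prod_k\PP_k$. Rewards and transitions extend multilinearly. A profile $x\in\PP$ gives reward vectors $r^k(x)\in\R^S$ and a transition matrix $Q(x)$ with Ces\`aro limit $Q^*(x)$. The $\beta$-discounted payoff is $(I-\beta Q(x))^{-1}r^k(x)$, and the undiscounted payoff is $\Phi^k(x)=Q^*(x)r^k(x)$.
\end{definition}

\begin{definition}[Completely mixed game]
An \emph{equilibrium} is a profile $x\in\PP$ such that no player can raise his payoff, from any initial state, by using another stationary strategy. A strategy or profile is \emph{completely mixed} if all its coordinates are positive. A game is \emph{completely mixed} if it has an equilibrium and all its equilibria are completely mixed.
\end{definition}

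\begin{definition}[$\beta$-game]
For $0<\beta<1$, a \emph{$\beta$-game} is a game with the $\beta$-discounted payoff. A \emph{$1$-game} is a game with the undiscounted payoff in which $Q(x)$ is irreducible for every $x\in\PP$.
\end{definition}

Until Section \ref{sec:undisc}, $\beta\in(0,1]$ is arbitrary and fixed. Let $\W$ be the $K$-dimensional space of pairs $w=(\gamma,h)\in\R\times\R^S$ with $\sum_sh(s)=0$. For an action $i$ of player $k$ in state $s$ put
\[
F^k_{s,i}(x,w)=r^k(s,i,x_{-k}(s))+\beta\sum_t q(t|s,i,x_{-k}(s))\,h(t)-h(s)-\gamma .
\]
Write $F^k_s=(F^k_{s,i})_i$, $F^k=(F^k_s)_s$ and $F(x,w^1,\dots,w^N)=(F^k(x,w^k))_k$. In derivatives, $x$ ranges over the affine hull of $\PP$. Thus $F$ has as many components as variables.

We use two standard results.

\begin{result}[Policy evaluation and improvement; see \cite{fv,put}]\label{res:mdp}
If $\beta<1$, or if $\beta=1$ and $Q(x)$ is irreducible, the linear system
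\begin{equation}\label{eq:eval}
\gamma\one+h=r^k(x)+\beta Q(x)h
\end{equation}
has a unique solution $w^k(x)=(\gamma^k,h^k)\in\W$. The payoff of player $k$ is $h^k+\gamma^k\one/(1-\beta)$ if $\beta<1$, and $\gamma^k\one$ if $\beta=1$. In a $\beta$-game, $x$ is an equilibrium if and only if $F^k(x,w^k(x))\le0$ for all $k$.
\end{result}

\begin{result}[Fixed point index; see \cite{gd}]\label{res:index}
Let $\Psi$ be a continuous map of a polytope into itself. Suppose that every fixed point lies in the relative interior, that $\Psi$ is smooth near it, and that $I-D\Psi$ is invertible there. Then the number of fixed points is odd.
\end{result}

By Cramer's rule, $w^k(x)$ is a smooth rational function of $x$ and of the data of the game. Equation \eqref{eq:eval} says that
\begin{equation}\label{eq:avg}
\sum_i x_k(s)_i\,F^k_{s,i}(x,w^k(x))=0\qquad(s\in S).
\end{equation}
Hence every completely mixed equilibrium of a $\beta$-game gives a zero of $F$. This is the equalizer rule of \cite{dpr}. Conversely, if $x\in\PP$ and $F(x,w^1,\dots,w^N)=0$, then $w^k=w^k(x)$ and $x$ is an equilibrium.

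The next lemma contains the parts of the genericity theory of \cite{hl,hp,de} that we need. We include the short proof.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Every $\beta$-game has an equilibrium. A completely mixed $\beta$-game remains completely mixed after a small change of the rewards.
\item[(ii)] Fix $q$. For almost all rewards, $0$ is a regular value of $F$. For almost all $r^k$, it is a regular value of $F^k$.
\item[(iii)] If a $\beta$-game is completely mixed and $DF$ is invertible at each equilibrium, then the number of equilibria is odd.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar F(x)=(F^k(x,w^k(x)))_k$, and let $\Psi(x)$ be the point of $\PP$ nearest to $x+\bar F(x)$. By Result \ref{res:mdp} and \eqref{eq:avg}, the equilibria are the fixed points of $\Psi$. This map is jointly continuous in $x$ and the rewards, so (i) follows from Brouwer's theorem and compactness.

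Adding a constant to $r^k(s,i,\cdot)$ adds that constant to $F^k_{s,i}$ and changes no other component. So (ii) follows from the theorems of Sard and Fubini.

Near a completely mixed equilibrium, $\Psi(x)-x$ is the orthogonal projection of $\bar F(x)$ to the tangent space of $\PP$. If its derivative vanishes on a tangent vector $\xi$, then each block $D\bar F^k_s\,\xi$ is a constant vector. Differentiating \eqref{eq:avg} shows that the constant is $0$. Thus $(\xi,Dw^1\xi,\dots,Dw^N\xi)\in\ker DF$, and $\xi=0$. Result \ref{res:index} gives (iii).
\end{proof}

\section{$N$-person games}

\begin{definition}[Balanced format]
A format is \emph{balanced} if there are integers $e_k(s)\ge0$ such that
\begin{enumerate}
\item[(B1)] $\sum_ke_k(s)=\sum_kd_k(s)$ for every $s$, and $\sum_se_k(s)=\sum_sd_k(s)$ for every $k$;
\item[(B2)] $e_k(s)\le d_k(s)+1$ and $e_k(s)\le\sum_{l\ne k}d_l(s)$;
\item[(B3)] $e_k(s)\ge d_k(s)$ whenever $k\notin C(s)$.
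\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:nec}
If $DF$ is invertible at some point, then the format is balanced.
\end{lemma}

\begin{proof}
In each block $F^k_s$, subtract the first row from the other $d_k(s)$ rows. The rows of this block involve only $w^k$ and the variables $x_l(s)$ with $l\ne k$. If $k\notin C(s)$, the $d_k(s)$ differences do not involve $w^k$.

Use $d_l(s)$ coordinates for $x_l(s)$ and $K$ coordinates for $w^k$. A nonzero term in the expansion of the determinant matches each row with a variable that it involves. Let $e_k(s)$ be the number of rows of $F^k_s$ that are matched with $x$-variables. Then (B2) and (B3) hold. The $x$-variables of state $s$ are all matched with rows of state $s$, which gives the first half of (B1). The remaining rows of player $k$ are matched exactly with the coordinates of $w^k$. So $\sum_s(d_k(s)+1-e_k(s))=K$, which is the second half.
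\end{proof}

For the converse we must construct games with no equilibrium on the boundary of $\PP$. We superimpose cyclic matching pennies games, like the one of Jordan \cite{jordan}, on widely separated scales.

Fix a completely mixed profile $x^*$. On the simplex of mixed actions of player $k$ in state $s$, choose affine coordinates $(y_\alpha)_{\alpha\in J_k(s)}$ that vanish at $x^*_k(s)$. The index sets $J_k(s)$ are disjoint and have $d_k(s)$ elements, and $J$ is their union. Scale the coordinates so that the cube $[-1,1]^J$ lies in the relative interior of $\PP$. We identify $x$ with its coordinate vector $y$. Rewards and transitions in a state will be given by formulas that are affine in each player's coordinates in that state. The game is obtained by evaluating these at pure actions. We write $\delta_s$ for the unit mass at $s$.

For $\alpha\in J_k(s)$, the \emph{incentive} $G_\alpha(y)$ is the partial derivative with respect to $y_\alpha$ of
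\[
r^k(s,\cdot)+\beta\sum_tq(t|s,\cdot)\,h^k(t),
\]
where $h^k$ is held fixed at its value for the profile $y$. By Result \ref{res:mdp}, $y$ is an equilibrium if and only if, for all $k$ and $s$, the mixed action $x_k(s)$ maximizes $y'\mapsto\sum_{\alpha\in J_k(s)}G_\alpha(y)y'_\alpha$ over the simplex.

\begin{lemma}\label{lem:scales}
Let $J$ be partitioned into ordered lists, called cycles and numbered $c=1,\dots,L$. Suppose that each cycle has at least two elements, and at most one from each $J_k(s)$. For small $\eps>0$, let $\Gamma_\eps$ be a $\beta$-game with incentives
\[
G_\alpha(y)=\eps^{\,n_k+c}\varphi_\alpha(y,\eps)\qquad(\alpha\in J_k(s)\text{ in cycle }c),
\]
where the $n_k$ are constants and $\varphi$ is smooth near $\PP\times\{0\}$. Suppose that for each cycle $c=(\alpha_0,\dots,\alpha_\ell)$ we have, at $\eps=0$,
\[
\varphi_{\alpha_0}=-y_{\alpha_\ell},\qquad \varphi_{\alpha_1}=H_c(y),\qquad \varphi_{\alpha_j}=y_{\alpha_{j-1}}\quad(2\le j\le\ell),
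\]
where for all $y\in\PP$
\begin{equation}\label{eq:out}
H_1(y)=\dots=H_{c-1}(y)=0\ \text{ and }\ |y_{\alpha_0}|\ge1\quad\Longrightarrow\quad y_{\alpha_0}H_c(y)>0 .
\end{equation}
Then $\Gamma_\eps$ is completely mixed for small $\eps$. If all zeros of $\varphi(\cdot,0)$ in $\PP$ have invertible derivative, then for small $\eps$ their number is the number of equilibria of $\Gamma_\eps$.
\end{lemma}

\begin{proof}
Let $y^n$ be an equilibrium of $\Gamma_{\eps_n}$, where $\eps_n\to0$ and $y^n\to y$. Write $\varphi_\alpha$ for $\varphi_\alpha(y,0)$. We show by induction on $c$ that $\varphi_\alpha=0$ and $|y_\alpha|<1$ for every $\alpha$ in cycle $c$.

Assume this for the earlier cycles, and let $\alpha\in J_k(s)$ lie in cycle $c$. We claim that
\begin{equation}\label{eq:push}
\tau\in\{-1,1\}\ \text{ and }\ \tau\varphi_\alpha>0\quad\Longrightarrow\quad\tau y_\alpha\ge1 .
\end{equation}
Consider the mixed action of player $k$ in state $s$ whose coordinates in earlier cycles are those of $y^n$, whose coordinate $\alpha$ is $\tau$, and whose other coordinates are $0$. For large $n$ it lies in the cube, so it is admissible. Comparing it with the equilibrium action and dividing by $\eps_n^{\,n_k+c}$ gives
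\[
\varphi_\alpha(y^n,\eps_n)(\tau-y^n_\alpha)+O(\eps_n)\le0 .
\]
This proves \eqref{eq:push}.

Suppose that $\varphi_{\alpha_j}\ne0$ for some $j$. Applying \eqref{eq:push} along the cycle gives $\varphi_{\alpha_0}\neq0$. Let $\tau$ be its sign. Then $\tau y_{\alpha_0}\ge1$, so $\tau H_c(y)>0$ by \eqref{eq:out}. Now \eqref{eq:push} gives in turn $\tau y_{\alpha_1}\ge1,\dots,\tau y_{\alpha_\ell}\ge1$. Hence $\tau\varphi_{\alpha_0}<0$, a contradiction. So all $\varphi_{\alpha_j}$ vanish. Therefore $y_{\alpha_1}=\dots=y_{\alpha_\ell}=0$ and $H_c(y)=0$, and $|y_{\alpha_0}|<1$ by \eqref{eq:out}. This completes the induction.

By compactness, all equilibria lie in the open cube when $\eps$ is small. They are then exactly the zeros of $\varphi(\cdot,\eps)$ in $\PP$. The zeros of $\varphi(\cdot,0)$ in $\PP$ also lie in the open cube, by \eqref{eq:out}. The last assertion follows from the implicit function theorem and compactness.
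\end{proof}

\begin{theorem}\label{thm:format}
For every $\beta\in(0,1]$ and every format, the following are equivalent.
\begin{enumerate}
\item[(a)] Some $\beta$-game of this format is completely mixed.
\item[(b)] The format is balanced.
\item[(c)] Every completely mixed profile is the unique equilibrium of some $\beta$-game of this format.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a). If (a) holds, then by Lemma \ref{lem:basic} there is a completely mixed game of the format for which $0$ is a regular value of $F$. Any equilibrium gives a zero of $F$, so (b) follows from Lemma \ref{lem:nec}.

Assume (b), and choose coordinates centred at the given profile $x^*$. We first construct a permutation $\pi$ of $J$.

In each state $s$, give every index $\alpha\in J_l(s)$ a \emph{recipient} $k\ne l$, in such a way that player $k$ receives $e_k(s)$ indices. This is possible by Hall's theorem. Indeed, a set of indices with at least two owners can use all $\sum_ke_k(s)=\sum_kd_k(s)$ places. The indices of a single owner $l$ can use $\sum_kd_k(s)-e_l(s)\ge d_l(s)$ places, by (B2).

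Let $\pi$ map $\min(d_k(s),e_k(s))$ of the indices that $k$ receives in state $s$ injectively into $J_k(s)$. Call these indices \emph{local} and the others \emph{remote}. Player $k$ receives one remote index in each state with $e_k(s)=d_k(s)+1$, and none elsewhere. The unused elements of $\bigcup_tJ_k(t)$ belong to states with $e_k(t)<d_k(t)$, and there $k\in C(t)$ by (B3). By (B1) these elements are as many as the remote indices that $k$ receives. Extend $\pi$ by a bijection between the two sets.

If a cycle of $\pi$ contains two elements of the same $J_k(t)$, compose $\pi$ on the left with their transposition. This splits the cycle and does not change the set $J_l(s)$ that contains any given image $\pi(\alpha)$. So we may assume that each cycle meets each $J_k(t)$ at most once. Number the cycles, and let $c(\alpha)$ be the number of the cycle of $\alpha$. Write each cycle as $(\alpha_0,\dots,\alpha_\ell)$ with $\pi(\alpha_{j-1})=\alpha_j$. Put $\tau_\alpha=-1$ for its last element and $\tau_\alpha=1$ for the others.

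Start from zero rewards and uniform transitions. For each index $\alpha$ in a state $s$, with $\pi(\alpha)\in J_k(t)$, make the following changes.
\begin{itemize}
\item If $\alpha$ is local, add $\eps^{c(\alpha)}\tau_\alpha y_\alpha y_{\pi(\alpha)}$ to $r^k(s)$.
\item If $\alpha$ is remote, add $y_\alpha$ to $r^k(s)$, and add $\beta^{-1}\eps^{c(\alpha)}\tau_\alpha y_{\pi(\alpha)}(\delta_s-\delta_t)$ to $q(\cdot|t)$.
\end{itemize}
For small $\eps$ this is a game of the given format with positive transition probabilities. In the two cases, $G_{\pi(\alpha)}$ equals
\[
\eps^{c(\alpha)}\tau_\alpha y_\alpha\qquad\text{and}\qquad\eps^{c(\alpha)}\tau_\alpha\bigl(h^k(s)-h^k(t)\bigr).
\]
At $\eps=0$ the transitions are uniform, so $h^k(s)-h^k(t)=r^k(s)-r^k(t)$. For remote $\alpha$ this is $y_\alpha$, because $k$ receives no other remote index in $s$ and none in $t$. Thus Lemma \ref{lem:scales} applies with $H_c=y_{\alpha_0}$, and for small $\eps$ there is exactly one equilibrium. At $y=0$ all expected rewards vanish, hence so do all $h^k$ and all incentives. So the equilibrium is $x^*$.
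\end{proof}

With one state, or with a single controller, (B1) and (B3) force $e=d$. The format is then balanced if and only if $d_k(s)\le\sum_{l\ne k}d_l(s)$ for all $k$ and $s$. For one state this is the condition of \cite{cpr,kreps}. With two players, (B1) and (B2) force $e_1=d_2$ and $e_2=d_1$, and we obtain the following replacement for squareness.

\begin{corollary}\label{cor:two}
A two-person format carries a completely mixed $\beta$-game if and only if
\[
|m_1(s)-m_2(s)|\le1\quad(s\in S),\qquad \sum_sm_1(s)=\sum_sm_2(s),
\]
and in each state with $m_1(s)\ne m_2(s)$ the player with more actions belongs to $C(s)$.
\end{corollary}

The same condition restricts the equilibria of almost all games, completely mixed or not.

\begin{corollary}
Fix the transitions of a $\beta$-game. For almost all rewards, the sizes of the supports of every equilibrium, together with the sets $C(s)$, form a balanced format.
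\end{corollary}

\begin{proof}
An equilibrium is a completely mixed equilibrium of the game restricted to its supports. Apply Lemma \ref{lem:basic}(ii) and Lemma \ref{lem:nec} to each of the finitely many restricted games.
\end{proof}

\begin{example}
This is the smallest non-square case, of the kind found in \cite{zgl}. There are two states. In $s$, player 1 chooses $y\in\{-1,1\}$, the rewards are $(0,y)$, and play moves to $t$ with probability $\frac12-\frac y4$. In $t$, player 2 chooses $z\in\{-1,1\}$, the rewards are $(z,0)$, and play moves to $s$ with probability $\frac12+\frac z4$. Use the means of $y$ and $z$ as coordinates. The incentive of player 1 has the sign of $-z$, and that of player 2 has the sign of $y$. For every $\beta\in(0,1]$ the only equilibrium is $y=z=0$.
\end{example}

\section{Two-person games}

From now on $N=2$, and we write $(f,g)$ for $(x_1,x_2)$. The \emph{size} of a state is $m_1(s)\times m_2(s)$.

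\begin{definition}[Joint state]
A state $s$ is \emph{joint} if $K\ge2$, $C(s)=\{1,2\}$ and $m_1(s),m_2(s)\ge2$.
\end{definition}

In any other state the transition depends on the action of at most one player. The map $F^2$ does not involve $g$. Put
\[
\cZ=\{(f,w)\in\PP_1\times\W:\ F^2(f,w)=0\},
\]
and let $X\subseteq\PP_1$ be the projection of $\cZ$. Define $Y\subseteq\PP_2$ in the same way from $F^1$. By the remarks after \eqref{eq:avg}, the equilibrium set of a completely mixed $\beta$-game is $X\times Y$. In particular $X$ and $Y$ are nonempty and contain only completely mixed strategies. Also $\cZ$ is compact, because on it $w=w^2(f,g)$ for any fixed $g$.

Given $(f,w)\in\cZ$ and a state $s$, replace $f(s)$ by $f(s)+\xi$, where $\sum_i\xi_i=0$, and replace $w$ by $w+u$, where $u=(\gamma',h')$. The equation $F^2_s=0$ becomes
\begin{equation}\label{eq:local}
A_s\xi+B_su+D_s(\xi,u)=0,\qquad D_s(\xi,u)_j=\beta\sum_{i,t}\xi_i\,q(t|s,i,j)h'(t).
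\end{equation}
Here $A_s$ and $B_s$ are linear, and $(B_su)_j=\beta\sum_tq(t|s,f(s),j)h'(t)-h'(s)-\gamma'$. Let $U_s$ be the space of all $u\in\W$ such that $B_su$ lies in the range of $A_s$. The next lemma does not use irreducibility.

\begin{lemma}\label{lem:local}
Suppose that every element of $X$ is completely mixed. Then $A_s$ is injective. If $s$ is not joint, every solution of \eqref{eq:local} has $u\in U_s$, and there are a linear map $\xi_s$ and a linear functional $\lambda_s$ on $U_s$ such that
\[
\xi=\frac{\xi_s(u)}{1+\lambda_s(u)}
\]
solves \eqref{eq:local} whenever $u\in U_s$ and the denominator is not zero.
\end{lemma}

\begin{proof}
If $A_s\xi=0$ and $\xi\ne0$, move $f(s)$ in the direction $\xi$ until it reaches the boundary of the simplex. This gives an element of $X$ that is not completely mixed. So $A_s$ is injective.

If the transition in $s$ does not depend on $i$, then $D_s=0$. Take $\xi_s=-A_s^{-1}B_s$ and $\lambda_s=0$. If it does not depend on $j$, then \eqref{eq:local} reads $A_s\xi+(b(u)+b'(\xi,u))\one=0$ with a linear form $b$ and a bilinear form $b'$. If $\one$ is not in the range of $A_s$, the solutions are given by $\xi=0$ and $u\in\ker b=U_s$, and we take $\xi_s=0$ and $\lambda_s=0$. If $\one=A_s\xi^0$, then $U_s=\W$, and we take $\xi_s(u)=-b(u)\xi^0$ and $\lambda_s(u)=b'(\xi^0,u)$.
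\end{proof}

Since all $A_s$ are injective, a point of $\cZ$ is determined by its component $w$.

\begin{proposition}\label{prop:unique}
A completely mixed two-person $\beta$-game has a unique equilibrium if its format satisfies one of the following conditions.
\begin{enumerate}
\item[(U1)] There is no joint state, or there is exactly one and it has size $2\times2$.
\item[(U2)] $K=2$ and every joint state has size $2\times3$ or $3\times2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The conditions are symmetric in the players, so it is enough to show that $X$ is a single point.

\emph{Step 1: flat states.} Call $s$ \emph{flat} if it is not joint or if $m_1(s)>m_2(s)$. In the second case the injective map $A_s$ is bijective. Then $U_s=\W$, and \eqref{eq:local} has a small solution $\xi$ for every small $u$. Together with Lemma \ref{lem:local}, this shows that in every flat state all solutions have $u\in U_s$, and every small $u\in U_s$ has a solution $\xi$ that tends to $0$ with $u$. Hence $w+U_s$ is the affine hull of the set of $w'$ for which $F^2_s(\cdot,w')$ has a zero. So it does not depend on the base point $(f,w)\in\cZ$. Let $U$ be the intersection of the $U_s$ over the flat states. We have shown:
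\begin{enumerate}
\item[(P)] Every $(f',w')\in\cZ$ has $w'\in w+U$. For $w''\in w+U$ close to $w'$, the equations of the flat states can be solved by mixed actions close to those of $f'$.
\end{enumerate}
If all states are flat, the projection of $\cZ$ to $w+U$ is compact and open. Then $U=0$ and we are done.

Otherwise, by the hypothesis and Corollary \ref{cor:two}, exactly one state $s$ is not flat. It has $m_1(s)=2$, and either $m_2(s)=2$ or $K=2$.

\emph{Step 2: the remaining state.} Choose the base point so that $f(s)_1$ is maximal or minimal on $X$. Write $\xi=\tau(1,-1)$. For $u\in U$, equation \eqref{eq:local} becomes
\begin{equation}\label{eq:core}
\tau a+Bu+\tau B'u=0,
\end{equation}
where $a\in\R^{m_2(s)}$ and $B,B'$ are linear maps on $U$. By (P) and the choice of the base point:
\begin{enumerate}
\item[(E)] Equation \eqref{eq:core} has no family of solutions $(\tau,u(\tau))$, defined for all $\tau$ near $0$, with $u(\tau)\to0$ as $\tau\to0$.
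\end{enumerate}

The map $B$ is injective. To see this, consider the points $w'\in w+\ker B$ for which some $(f',w')\in\cZ$ has $f'(s)=f(s)$. They form a nonempty compact set, which is open in $w+\ker B$ by (P). So $\ker B=0$.

The map $B'$ has rank at most one. If $K=2$, this holds because $B'u$ depends only on $h'$, which ranges over a line. If $m_2(s)=2$, then $\dim U\le2$. Equality would make $B$ invertible, and $u(\tau)=-\tau(B+\tau B')^{-1}a$ would contradict (E). So $\dim U\le1$. In both cases we can write $B'u=\lambda(u)b$ with a linear functional $\lambda$ and a vector $b$.

Suppose that $\cZ$ has a second point. It gives a solution $(\tau_1,u_1)$ of \eqref{eq:core} with $u_1\ne0$. Then $\tau_1\ne0$ since $B$ is injective. Also $\lambda(u_1)b\ne0$, for otherwise all multiples of $(\tau_1,u_1)$ would be solutions, contrary to (E). If $a\in B(U)$, then \eqref{eq:core} gives $b\in B(U)$. In that case $B+\tau B'$ is a bijection from $U$ to $B(U)$ for small $\tau$, which again contradicts (E). Therefore
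\[
\Lambda(\tau,u)=\tau a+Bu
\]
is injective on $\R\times U$. Every solution of \eqref{eq:core} has $\Lambda(\tau,u)\in\R b$, so it equals $t(\tau_1,u_1)$ for some real $t$. Substitution gives $(t-t^2)\Lambda(\tau_1,u_1)=0$. Thus $\cZ$ and $X$ have exactly two points.

The derivative $DF^2$ is injective at the base point. Indeed, a vector in its kernel has $u\in U$ by the equations of the flat states. Then $\Lambda(\tau,u)=0$ gives $u=0$, and the other components vanish because every $A_t$ is injective. Each of the two points of $\cZ$ can serve as the base point, so this holds at both. By Corollary \ref{cor:two}, $DF^2$ and $DF^1$ are square matrices.

\emph{Step 3: parity.} By Lemma \ref{lem:basic}, we can change $r^1$ slightly so that the game stays completely mixed and $0$ is a regular value of $F^1$. This does not change $X$. The derivative $DF$ is now invertible at every equilibrium, since it consists of the blocks $DF^1$ and $DF^2$. The number of equilibria is $2|Y|$, contrary to Lemma \ref{lem:basic}(iii). So $\cZ$ has no second point.
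\end{proof}

We next show that there are no other cases. Take a balanced format, and put $S_+=\{s:m_1(s)>m_2(s)\}$ and $S_-=\{s:m_1(s)<m_2(s)\}$. Choose coordinates as before Lemma \ref{lem:scales}. Call those of player 1 $y_1,\dots,y_L$ and those of player 2 $z_1,\dots,z_L$. By Corollary \ref{cor:two}, we can pair them so that $y_c$ and $z_c$ belong to the same state, except for $|S_+|$ \emph{crossing} pairs. In a crossing pair $y_c$ belongs to a state of $S_+$ and $z_c$ to a state of $S_-$, and each of these states is used once. The pairs can be numbered in any order.

Suppose that for each state $s$ we have chosen an affine function $\sigma_s$ of $f(s)$. A function $H(y)$ is \emph{available} in state $t$ if
\begin{equation}\label{eq:avail}
H=a+\sum_sb_s\sigma_s,\qquad\sum_sb_s=0,
\end{equation}
where $a$ and the $b_s$ are affine functions of $f(t)$, all $b_s$ are constant if $1\notin C(t)$, and all $b_s$ are zero if $2\notin C(t)$. If $\sigma_o=0$ for some state $o$, the condition $\sum_sb_s=0$ can always be met by adjusting $b_o$.

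\begin{lemma}\label{lem:realize}
Suppose that each $H_c$ is available in the state of $z_c$, that \eqref{eq:out} holds with $y_{\alpha_0}=y_c$, and that all zeros of $H=(H_1,\dots,H_L)$ in $\PP_1$ have invertible derivative. Then some completely mixed $\beta$-game of the format has as many equilibria as $H$ has zeros in $\PP_1$.
\end{lemma}

\begin{proof}
Start from uniform transitions, $r^1=0$ and $r^2(s)=\sigma_s$. If $y_c$ and $z_c$ belong to the same state, add $-\eps^cy_cz_c$ to $r^1$ there. If they form a crossing pair in states $s\in S_+$ and $t\in S_-$, add $z_c$ to $r^1(t)$ and add $-\beta^{-1}\eps^cy_c(\delta_t-\delta_s)$ to $q(\cdot|s)$. Finally, for each $c$, let $t$ be the state of $z_c$ and write $H_c$ as in \eqref{eq:avail}. Add $\eps^{L+c}z_ca$ to $r^2(t)$, and add $\beta^{-1}\eps^{L+c}z_c\sum_sb_s\delta_s$ to $q(\cdot|t)$.

For small $\eps$ this is a game of the format with positive transitions. The incentive for $z_c$ is $\eps^{L+c}(a+\sum_sb_sh^2(s))$, and the bracket equals $H_c$ at $\eps=0$. The incentive for $y_c$ is $-\eps^cz_c$ or $-\eps^c(h^1(t)-h^1(s))$, plus a smooth multiple of $\eps^{L+1}$. For a crossing pair, $h^1(t)-h^1(s)=z_c$ at $\eps=0$. Apply Lemma \ref{lem:scales} to the cycles $(y_c,z_c)$.
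\end{proof}

\begin{theorem}\label{thm:unique}
Fix $\beta\in(0,1]$ and a balanced two-person format. Every completely mixed $\beta$-game of this format has a unique equilibrium if and only if (U1) or (U2) holds. If neither holds, some completely mixed $\beta$-game of the format has exactly three equilibria.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:unique}, we may assume that neither condition holds. After exchanging the players if necessary, we are in one of the three cases below. Let $M\ge1$ bound all $|y_c|$ on $\PP_1$, and put $\kappa=1/(8M^2)$.

Unless stated otherwise, $\sigma_s$ is the crossing coordinate of $s$ for $s\in S_+$, $\sigma_s=0$ for $s\notin S_+$, and $H_c=y_c$. These functions $H_c$ satisfy \eqref{eq:out}. They are available provided that some $\sigma_o$ is zero whenever there is a crossing pair, and this will hold in each case.

\emph{Case 1: a joint state $s$ has size $m\times m$ with $m\ge3$, or has size $2\times3$ while $K\ge3$.} Number the pairs so that $z_1,z_2,y_2$ belong to $s$. Then $y_1$ belongs to $s$ in the square case, and is a crossing coordinate otherwise. Put $\sigma_s=y_2$. Since $|S_+|=|S_-|$, there is a state $o\notin S_+\cup\{s\}$, and $\sigma_o=0$. The functions
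\[
H_1=y_1-\kappa y_2^2,\qquad H_2=(y_1-\kappa/4)\,y_2
\]
are available in $s$. We have $\kappa y_2^2<1$ on $\PP_1$, and $H_2=\kappa y_2(y_2^2-\frac14)$ where $H_1=0$. So \eqref{eq:out} holds, and $H$ has three zeros, all with invertible derivative.

\emph{Case 2: a joint state $s$ has size $m\times(m+1)$ with $m\ge3$.} Let $y_1,y_2,z_1,z_2,z_3$ belong to $s$, where $(y_3,z_3)$ is the crossing pair. Here $\sigma_s=0$. The functions
\[
H_1=y_1-\kappa y_3,\qquad H_2=y_2-\kappa y_1y_3,\qquad H_3=(y_2-\kappa^2/4)\,y_3
\]
are available in $s$. We have $|\kappa y_3|<1$ and $|\kappa y_1y_3|<1$, and $H_3=\kappa^2y_3(y_3^2-\frac14)$ where $H_1=H_2=0$. We conclude as in Case 1.

\emph{Case 3: there are two joint states $s,t$ of size $2\times2$.} Let their pairs be $(y_1,z_1)$ and $(y_2,z_2)$. Put $\sigma_s=y_1$, $\sigma_t=-\kappa y_2$ and $p=\sigma_s-\sigma_t=y_1+\kappa y_2$. If there is a crossing pair, any state of $S_-$ serves as $o$. The functions
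\[
H_1=2y_1+(\kappa y_1-1)p,\qquad H_2=-2\kappa y_2+(1+\kappa^2y_2-\kappa^4)p
\]
are available in $s$ and $t$ respectively. On $\PP_1$ we have $|\kappa p|\le\frac14$ and $|\kappa y_2|\le\frac18$. Since $H_1=(1+\kappa p)y_1-\kappa y_2$, condition \eqref{eq:out} holds for $c=1$. Where $H_1=0$ we have
\[
H_2=\kappa^2p\,(y_1p-\kappa^2),\qquad y_1=\theta\kappa y_2,\qquad p=(1+\theta)\kappa y_2,
\]
with $\theta=1/(1+\kappa p)\ge\frac45$. Thus $y_1p\ge\frac{36}{25}\kappa^2y_2^2$, and \eqref{eq:out} holds for $c=2$.

In the coordinates $(y_1,p)$, the equation $H_1=0$ says that $y_1=p/(2+\kappa p)$. Then $H_2=0$ becomes $p(p^2-\kappa^3p-2\kappa^2)=0$. This has three simple roots, all with $|p|\le2\kappa$. At the two nonzero roots $y_1p=\kappa^2$, so $|y_2|\le\frac56$ and $|y_1|<1$. Hence $H$ has three zeros in $\PP_1$, all with invertible derivative.

In each case Lemma \ref{lem:realize} gives the required game.
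\end{proof}

With many joint states, much more than three equilibria can occur. Say that the transitions are \emph{additive} if in each state $q(\cdot|s,i,j)$ is the sum of a function of $i$ and a function of $j$. As in \cite{bub,datta}, we use indifference conditions to encode polynomial equations. Lemma \ref{lem:scales} then excludes all other equilibria.

\begin{theorem}\label{thm:universal}
Fix $\beta\in(0,1]$.
\begin{enumerate}
\item[(a)] The equilibrium set of a completely mixed $\beta$-game, with any number of players, is a nonempty compact union of connected components of a real algebraic set.
\item[(b)] Let $V\subset\R^n$ be any such union. There are a polynomial $\psi$ and a completely mixed two-person $\beta$-game, with additive transitions and all states of size $2\times2$, whose equilibrium set is affinely isomorphic to the graph of $\psi$ over $V$. If $V$ is itself algebraic, one can take $\psi=0$.
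\end{enumerate}
\end{theorem}

\begin{proof}
(a) The equilibria are the zeros in $\PP$ of the rational functions $F^k(x,w^k(x))$, whose denominators do not vanish on $\PP$. So they form the intersection of $\PP$ with an algebraic subset of its affine hull. This intersection is compact and lies in the relative interior of $\PP$. It is therefore open and closed in the algebraic set.

(b) Let $V$ be a compact union of components of $\{p_0=0\}$. After an affine change of variables, $0\in V\subset(-1,1)^n$. The other zeros of $p_0$ in $[-2,2]^n$ form a compact set $V'$. By the Stone--Weierstrass theorem there is a polynomial $\psi$ with $\psi(0)=0$, $|\psi|<1$ on $V$, and $\psi>2$ on $V'$. If $V$ is algebraic we can take $V'$ empty and $\psi=0$. Replace $V$ by the graph of $\psi$, put $p=p_0^2+(y_{n+1}-\psi)^2$, and rename $n+1$ as $n$. Then
\[
p\ge0,\qquad 0\in V=\{y\in[-2,2]^n:p(y)=0\}\subset(-1,1)^n .
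\]

Let $D=1+\deg p$. The states are a symbol $o$ and the words $\mu$ in the letters $1,\dots,n$ with length $1\le|\mu|\le D$. In each state $s$, the two players have coordinates $y_s,z_s\in[-2,2]$, with the endpoints as pure actions. Number the states by $c(s)\in\{1,\dots,K\}$ so that the one-letter words come last. Below, $\nu i$ denotes a nonempty word $\nu$ followed by a letter $i$. Define
\[
P_i=y_i,\qquad P_{\nu i}=y_{\nu i}P_\nu,\qquad H_o=y_o,\qquad H_{\nu i}=y_{\nu i}-\tfrac14P_i .
\]
Where all $H_{\nu i}$ vanish, $P_\mu$ is a positive multiple of the monomial in $y_1,\dots,y_n$ spelled by $\mu$. So we can choose a linear combination $H_i$ of the $P_\mu$ that equals $y_i\,p(y_1,\dots,y_n)$ there. These functions satisfy \eqref{eq:out}, because $|P_i|/4\le\frac12$, and $p>0$ when some $|y_i|\ge1$. Their common zeros in $\PP_1$ are given by
\begin{equation}\label{eq:copy}
y_o=0,\qquad y_{\nu i}=y_i/4,\qquad(y_1,\dots,y_n)\in V .
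\end{equation}
Write $H_s=a_s+\sum_\mu b_{s\mu}P_\mu$, where $a_s\in\{0,y_s\}$ and the $b_{s\mu}$ are constants.

Put $\eta=\eps^{K+1}$. Start from zero rewards and uniform transitions. Add $y_i$ to $r^2(i)$ for each letter $i$, and add $\beta^{-1}\eta\,y_{\nu i}(\delta_\nu-\delta_o)$ to $q(\cdot|\nu i)$. In every state $s$, add
\[
-\eps^{c(s)}y_sz_s,\qquad \eta^D\eps^{c(s)}z_sa_s,\qquad
\beta^{-1}\eta^D\eps^{c(s)}z_s\sum_\mu b_{s\mu}\eta^{1-|\mu|}(\delta_\mu-\delta_o)
\]
to $r^1(s)$, $r^2(s)$ and $q(\cdot|s)$ respectively. The transitions are additive. They are polynomial in $\eps$ and uniform at $\eps=0$, hence positive for small $\eps$.

The incentive for $y_s$ is $-\eps^{c(s)}z_s$ plus a smooth multiple of $\eta$. With $u_\mu=\eta^{1-|\mu|}(h^2(\mu)-h^2(o))$, the incentive for $z_s$ is
\[
G_s=\eta^D\eps^{c(s)}\Bigl(a_s+\sum_\mu b_{s\mu}u_\mu\Bigr).
\]
Subtracting equation \eqref{eq:eval} in state $o$ from the same equation in the other states gives
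\begin{equation}\label{eq:circuit}
u_i=y_i+z_iG_i-z_oG_o,\qquad
u_{\nu i}=y_{\nu i}u_\nu+\eta^{-|\nu|}(z_{\nu i}G_{\nu i}-z_oG_o).
\end{equation}
This is a linear system for $u$ whose coefficients are polynomials in $y,z,\eps$. At $\eps=0$ it is triangular with unit diagonal, and its solution is $u_\mu=P_\mu$. So $u$ extends smoothly to $\eps=0$. Lemma \ref{lem:scales} now shows that the game is completely mixed for small $\eps$.

Fix such an $\eps$. At an equilibrium all incentives vanish. Then \eqref{eq:circuit} gives $u_\mu=P_\mu$ exactly, so \eqref{eq:copy} holds. Moreover $F^1=0$, so $w^1$ solves \eqref{eq:eval} for every strategy of player 1. The strategy $y=0$ gives him zero rewards, so $w^1=0$. His incentives are then $-\eps^{c(s)}z_s$, and $z=0$. Conversely, if $z=0$ and \eqref{eq:copy} holds, then $w^1=0$ and $u_\mu=P_\mu$, and all incentives vanish. The equilibrium set is therefore an affine copy of $V$.
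\end{proof}

\section{Undiscounted games without irreducibility}\label{sec:undisc}

In this section the payoff is undiscounted and the chain structure is arbitrary. We use $F$, $\cZ$, $X$ and $Y$ with $\beta=1$. All completely mixed profiles give the same transition graph. We call a state \emph{transient} if it is transient under these profiles. Equilibria need not exist in such games, so we cannot argue by perturbation. We use Lemma \ref{lem:local} instead.

\begin{theorem}\label{thm:undisc}
A completely mixed two-person undiscounted game has a unique equilibrium in each of the following cases.
\begin{enumerate}
\item[(a)] It has switching control and no transient states.
\item[(b)] It has a single controller.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The state space splits into classes that are closed under all actions and irreducible under completely mixed profiles. The equilibrium set is the product of those of the classes. So we may assume that there is one class.

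Let $(f,g)$ be an equilibrium. It is completely mixed, so $w=w^2(f,g)=(\gamma,h)$ is defined. If $g'$ is completely mixed and $\rho>0$ is the stationary distribution of $Q(f,g')$, then in every initial state
\[
\Phi^2(f,g')=\gamma+\sum_s\rho(s)\sum_jg'(s)_jF^2_{s,j}(f,w).
\]
Changing $g$ in one state and using \eqref{eq:avg}, we get $F^2(f,w)=0$. Conversely, let $(f',w')\in\cZ$, where $f'$ need not be completely mixed. Then $w'$ solves \eqref{eq:eval} for $(f',g')$ for every $g'\in\PP_2$. Multiplying by $Q^*(f',g')$ shows that $\Phi^2(f',g')$ does not depend on $g'$. The same holds for player 1. So the equilibrium set is $X\times Y$. Hence every element of $X$ is completely mixed, and by irreducibility it determines its $w$.

Suppose that $\cZ$ contains two points $(f,w)$ and $(f',w+u)$. By Lemma \ref{lem:local}, $u\ne0$ and $u\in U_s$ for every $s$. For real $t$ put
\[
f_t(s)=f(s)+\frac{t\,\xi_s(u)}{1+t\lambda_s(u)},
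\]
where the fraction is read as $0$ if $\xi_s(u)=0$. Let $t$ range over the largest open interval around $0$ on which $f_t$ is defined. On it $F^2(f_t,w+tu)=0$, by Lemma \ref{lem:local} and continuity. Some $\xi_s(u)$ is nonzero, since $f$ determines $w$. So $f_t$ is unbounded: either it has a pole at an endpoint, or it is a nonconstant affine function on $\R$. It therefore meets the relative boundary of $\PP_1$. This gives an element of $X$ that is not completely mixed, a contradiction. Thus $X$ is a single point, and by symmetry so is $Y$.

(b) Let player 2 be the controller, let $T$ be the set of transient states, and put $R=S\setminus T$. The set $R$ is closed under all actions. Take an equilibrium $(f,g)$, and put $v=\Phi^2(f,g)$. As the optimal gain of a finite Markov decision process, $v$ satisfies $\sum_tq(t|s,j)v(t)\le v(s)$ for all $s$ and $j$ \cite[Chapter 9]{put}. Since $v=Q(g)v$ and $g$ is completely mixed, all these inequalities are equalities.

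In each state of $T$, choose an action that moves closer to $R$ in the transition graph with positive probability. Let $g'$ use these actions on $T$ and agree with $g$ on $R$. Under $g'$ play reaches $R$ almost surely, and $v=Q(g')v$. So $\Phi^2(f,g')=v$, and $g'$ is a best reply to $f$. Against $g'$, the payoff of player 1 from any state is a fixed average of his payoffs from states of $R$. So $f$ is a best reply to $g'$. Thus $(f,g')$ is an equilibrium, which forces $m_2(s)=1$ on $T$.

Now $T$ is transient under every profile, and the actions of player 1 on $T$ affect no payoff. This forces $m_1(s)=1$ on $T$. The equilibria of the game are therefore those of its restriction to $R$, and (a) applies.
\end{proof}

Part (b) is the uniqueness theorem of \cite{dpr} without the nonsingularity assumption. Part (a) fails if transient states are allowed, even under perfect information.

\begin{example}\label{ex:open}
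We first describe a game $\Delta(\theta)$ with a parameter $\theta\in[0,1]$. It has four absorbing outcomes, with payoffs
\[
a=(-1,8),\qquad a'=(0,-2),\qquad b=(-8,\theta),\qquad b'=(2,0).
\]
It has five further states $O,A,A',B,B'$, with rewards $(-10,10)$. From $O$, play moves to each of $A,A',B,B'$ with probability $\frac14$. Player 1 moves in $A$ and $A'$, and player 2 moves in $B$ and $B'$. The mover either returns to $O$ or quits. Quitting in $A'$ leads to $a'$, and quitting in $B'$ leads to $b'$. Quitting in $A$ leads to $a$ or $B'$, and quitting in $B$ leads to $b$ or $A'$, with equal probabilities. Let $x,x',y,y'$ be the probabilities of quitting in $A,A',B,B'$.

We claim that $\Delta(0)$ has no equilibrium, and that for $\theta>0$ the only equilibrium is
\begin{equation}\label{eq:ex}
(x,x',y,y')=\bigl(\tfrac\theta4,\tfrac\theta2,\tfrac14,\tfrac12\bigr).
\end{equation}

Consider an equilibrium. If $x=x'=0$, then player 2 never quits, and player 1 gains by quitting in $A'$. So $x+x'>0$ and absorption is certain. The payoff $(v_1,v_2)$ from $O$ is the average of $a,a',b,b'$ with weights
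\[
\tfrac x2,\qquad x'\bigl(1+\tfrac y2\bigr),\qquad\tfrac y2,\qquad y'\bigl(1+\tfrac x2\bigr).
\]
Up to positive factors, the advantages of quitting in $A,A',B,B'$ are
\[
-1-v_1+y'(2-v_1),\qquad -v_1,\qquad \theta-v_2-x'(2+v_2),\qquad -v_2 .
\]
A positive advantage forces probability $1$, and a negative one forces probability $0$.

If $v_2>0$, then $y'=0$ and $x+y>0$, so $v_1<0$ and $x'=1$. This gives $y=0$. Then $v_1>-1$ and $x=0$, a contradiction. If $v_2<0$, then $y'=1$ and $x'>0$. So $v_1\le0$ and $x=1$. The weighted sum of the payoffs of player 2 is then at least $4-3>0$, a contradiction. Hence $v_2=0$, that is,
\begin{equation}\label{eq:v2}
4x=2x'+y\bigl(x'-\tfrac\theta2\bigr).
\end{equation}
As $x+x'>0$, this gives $x'>0$ and so $v_1\le0$. If $v_1<0$, then $x'=1$, $y=0$ and $x=\frac12$. The advantage in $A$ is then zero, and the averaging formula for $v_1$ reduces to $-v_1+y'(2-v_1)=0$, which is impossible. Hence $v_1=0$, that is, $4y=2y'+x(y'-\frac12)$. In particular $y<1$, so $y(x'-\frac\theta2)=0$. By \eqref{eq:v2}, $x=x'/2\in(0,1)$. This gives in turn $y'=\frac12$, $y=\frac14$ and $x'=\frac\theta2$. So $\theta>0$ and \eqref{eq:ex} holds.

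Conversely, for $\theta>0$ the profile \eqref{eq:ex} has $v_1=v_2=0$ and all advantages zero, and absorption is certain after any unilateral deviation. So it is an equilibrium, and the claim is proved. The proof is unchanged if the reward $10$ of player 2 is increased.

We now let player 1 choose $\theta$. Introduce an absorbing state $\omega$ in which he has two actions, with rewards $(0,0)$ and $(0,2)$. Let $\theta$ be the probability of the second action. His own payoff does not depend on it. A fair lottery between $\omega$ and an absorbing state with rewards $(2c_1,2c_2)$ gives the payoff $(c_1,c_2+\theta)$. Using such lotteries, form one copy of $\Delta(\theta)$, and a second copy with outcomes
\[
a=(-1,7+\theta),\qquad a'=(0,-3+\theta),\qquad b=(-8,0),\qquad b'=(2,-1+\theta).
\]
Adding $1-\theta$ to all payoffs of player 2 shows that the second copy has the same equilibria as $\Delta(1-\theta)$.

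The whole game has perfect information. It has exactly one equilibrium for each $\theta\in(0,1)$ and none for $\theta\in\{0,1\}$. So it is completely mixed, and its equilibrium set is an open segment. Moreover $\sum_sm_1(s)=\sum_sm_2(s)+1$. By Corollary \ref{cor:two}, none of the discounted games with the same data and $0<\beta<1$ is completely mixed.
\end{example}

\section{Open problems}

Theorem \ref{thm:unique} concerns two players. Its proof uses the product structure $X\times Y$ of the equilibrium set, which is lost when $N\ge3$. Which balanced $N$-person formats force uniqueness?

The constructions in Theorems \ref{thm:format} and \ref{thm:unique} choose the transitions as well as the rewards. For which fixed transition laws is there a choice of rewards that makes the game completely mixed?

Example \ref{ex:open} shows that a completely mixed undiscounted game can have an unbalanced format. We do not know which formats occur when no assumption is made on the chain structure.

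\end{document}
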